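# Near-Optimal Low-Order Solutions to Regular 4-Block Mixed $\mathcal H_2/\mathcal H_\infty$ and $\mathcal H_\infty$ Model Reduction Problems via Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex methods for the exact mixed $\mathcal H_2/\mathcal H_\infty$ problem return solutions of high order. These are then reduced by procedures that may fall far short of the best low-order solution. We give a procedure with a global guarantee for discrete-time 4-block problems that are regular, meaning that their weights have full rank on the unit circle. If some $p\times q$ Youla parameter of order $k$ meets given $\mathcal H_2$ and $\mathcal H_\infty$ bounds, the procedure returns one of order $O((pq\kappa_\infty+\kappa_2^2)k/\epsilon)$ that meets both within a factor $1+\epsilon$. Here $\kappa_2,\kappa_\infty$ are the condition numbers of the weights. This bound does not depend on the order or the stability margin of the data. For any stable $p\times q$ system, we also obtain a model of order $k+O(pqk/\epsilon)$ whose $\mathcal H_\infty$ error is within $1+\epsilon$ of the best error at order $k$. The semidefinite programs involved have size polynomial in the dimensions, the condition numbers, $1/\epsilon$ and the logarithm of the inverse stability margin. Exact real arithmetic is assumed.

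## 1. Introduction

The mixed $\mathcal H_2/\mathcal H_\infty$ problem asks for the best nominal LQG performance compatible with a robust stability constraint. Replacing the cost by an upper bound leads to controllers of the same order as the plant [5]. The exact problem behaves differently, since its optimal controller is in general not rational [14], [13]. Sznaier and Rotstein [19] showed that in the general 4-block case the optimum can be approached through finite-dimensional convex programs. The order of their controllers grows with the horizon of the program, so they reduce it afterwards by balanced truncation. In their example, order 52 comes down to 11 at almost no cost. They close by raising the question of model reduction under mixed objectives.

We study the following form of that question. *If a solution of order $k$ meets the specifications, can a solution of comparable order and performance be found efficiently?*

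The question is difficult already for $\mathcal H_\infty$ model reduction alone. Let $e_k(G)$ be the infimal $\mathcal H_\infty$ error of stable approximants of order at most $k$, and let $\sigma_i$ be the Hankel singular values of $G$. Classical theory [1], [7], [11] places $e_k(G)$ between $\sigma_{k+1}$ and $2\sum_{i>k}\sigma_i$. Megretski [15] gave a convex relaxation for scalar systems that yields a model of order $k$ with error at most $(k+1)e_k(G)$. Ghane and Hassibi [10] recently proved that the exact problem is NP-hard, even for scalar systems. Computable lower bounds for the $\mathcal H_2$ problem are given in [3]. Nuclear and atomic norms have been proposed as convex substitutes for the order [8], [18], but without a comparison with the best model of a given order. To our knowledge, no efficient method was known to achieve even a constant multiple of $e_k(G)$ with $O(k)$ states.

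In this paper we achieve the factor $1+\epsilon$ with $O(k/\epsilon)$ states, for fixed input and output dimensions (Theorem 2). We do the same for both norms at once in regular 4-block problems, where the order bound also involves the conditioning of the weights (Theorem 1). Section 4 shows that balanced truncation and Hankel-norm approximation admit no such guarantee, even if they are allowed any number of states depending on $k$.

## 2. Preliminaries

### 2.1. Notation

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual ones for matrix functions on the unit circle, with normalized measure. $\mathcal{RH}_\infty$ is the set of real proper rational matrices with poles in the open unit disk $\mathbb D$. For $F=\sum_t F_tz^{-t}$ put
$$[F]_+=\sum_{t\ge1}F_tz^{-t},\qquad \Gamma_F=[F_{i+j+1}]_{i,j\ge0},\qquad \|F\|_H=\|\Gamma_F\|\le\|F\|_\infty .$$
The order of $F\in\mathcal{RH}_\infty$ is $\deg F=\operatorname{rank}\Gamma_F$, and $\sigma_i(F)$ are the singular values of $\Gamma_F$. We write $F^\sim(z)=F^T(1/z)$. The function $F^\sharp(z)=\frac12\big(F(z)+\overline{F(\bar z)}\big)$ has real coefficients, and the map $F\mapsto F^\sharp$ increases neither norm. The nuclear norm is $\|\cdot\|_*$. The letter $C$ denotes absolute constants, which may change from line to line.

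Let $\mathcal X$ be the Hilbert space of strictly proper $1\times q$ functions in $\mathcal H_2$ with real coefficients, identified with their coefficient sequences. Let $Sf=[zf]_+$. An *invariant subspace* is a finite-dimensional $\mathcal K\subset\mathcal X$ with $S\mathcal K\subset\mathcal K$. It consists of the functions $y(zI-\hat A)^{-1}\hat B$ for a fixed stable pair $(\hat A,\hat B)$ with $\dim\mathcal K$ states. A matrix with rows in $\mathcal K$ therefore has order at most $\dim\mathcal K$, and its poles are eigenvalues of $S|_{\mathcal K}$. The row space $\mathcal K_F$ of $\Gamma_F$ is invariant and has dimension $\deg F$. We denote by $\Pi_{\mathcal K}$ the orthogonal projection onto $\mathcal K^\perp$, acting on rows.

We use two known results.

**Fact 1** ([1], [11]). *Given $G\in\mathcal{RH}_\infty$ and $m\ge0$, state-space formulas yield $\hat G\in\mathcal{RH}_\infty$ with $\deg\hat G\le m$ and $\|G-\hat G\|_H=\sigma_{m+1}(G)$.*

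**Fact 2** ([12]; [9] for matrices). *If $F\in\mathcal{RH}_\infty$ is strictly proper, there is $\tilde F\in\mathcal L_\infty$ with $[\tilde F]_+=F$, $\|\tilde F\|_\infty\le\sqrt2\|F\|_H$ and $\|\tilde F\|_2\le\sqrt2\|F\|_2$.*

Replacing $\tilde F$ by $\tilde F^\sharp$, we may take its coefficients real.

### 2.2. Problem Transformation

As in [19], the Youla parametrization makes the two closed-loop maps affine in a $p\times q$ parameter $Q\in\mathcal{RH}_\infty$:
$$\Phi_\infty(Q)=T_{11}+T_{12}QT_{21},\qquad \Phi_2(Q)=V_{11}+V_{12}QV_{21},$$
where $T_{ij},V_{ij}\in\mathcal{RH}_\infty$.

**Problem 1** *(Mixed problem with an order constraint).* Given $k\ge1$ and $\gamma_2,\gamma_\infty>0$, find $Q^\star\in\mathcal{RH}_\infty$ with
$$\deg Q^\star\le k,\qquad \|\Phi_s(Q^\star)\|_s\le\gamma_s\quad(s=2,\infty).$$

We make two assumptions.

**(A1)** On the unit circle, $T_{12},V_{12}$ have full column rank and $T_{21},V_{21}$ have full row rank.

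**(A2)** For each $s$ separately, we are given $Q^{(s)}\in\mathcal{RH}_\infty$, of any order, with $\|\Phi_s(Q^{(s)})\|_s\le\gamma_s$.

In (A2) one may use standard single-objective designs, or take both parameters equal to a high-order mixed design that is to be reduced.

By (A1), we can rescale each channel and its level so that the least singular value of each of the four weights has minimum 1 on the circle. Then put
$$\kappa_\infty=\|T_{12}\|_\infty\|T_{21}\|_\infty,\qquad \kappa_2=\|V_{12}\|_\infty\|V_{21}\|_\infty,\qquad \kappa=\max(\kappa_2,\kappa_\infty).$$
Every solution of Problem 1 satisfies
$$\|Q^\star-Q^{(s)}\|_s\le\|\Phi_s(Q^\star)-\Phi_s(Q^{(s)})\|_s\le2\gamma_s. \tag{1}$$
The *data* are the eight matrices $T_{ij},V_{ij},Q^{(s)}$. Let $n\ge1$ bound the sum of their orders, and let $\delta<1$ bound the moduli of their poles.

**Remark 1.** With $T_{12}$ inner and $T_{21}$ co-inner, as in [19], we have $\kappa_\infty=1$. Mixed model reduction of $G$ is the case $\Phi_2(Q)=\Phi_\infty(Q)=G-Q$, $Q^{(s)}=G$, where $\kappa=1$.

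**Remark 2.** We call a computation *efficient* if it consists of polynomially many semidefinite feasibility problems of polynomial size and polynomially many standard numerical operations. These are arithmetic, eigenvalue and singular value decompositions, and evaluation and inversion of monotone elementary functions. "Polynomial" refers to $n$, $k$, the matrix dimensions, $\kappa$, $1/\epsilon$ and $\log\frac1{1-\delta}$. We do not analyze bit complexity.

## 3. Problem Solution

Relaxing the order of $Q$ directly to a nuclear norm loses too much, because $Q^\star$ may be far larger than the tolerances $\gamma_s$. We therefore proceed in four steps:

i) find $R$ of order at most $2k$ such that $Q^\star-R$ is comparable to the tolerances in the Hankel and $\mathcal H_2$ norms (Lemma 2);

ii) write $Q^\star-R$ as a mixture of first-order systems of total weight $O(k)$ (Lemma 3);

iii) restrict their poles to a set of polynomial size, which gives a convex program (Lemma 5);

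iv) round any solution of that program to a mixture with few terms (Lemmas 7 and 8).

### 3.1. A First Approximation

**Lemma 1.**

*(a) Let $G\in\mathcal{RH}_\infty$ have $q$ columns, order at most $n$ and poles in $|z|\le\delta$. Let $\mathcal K_1$ be an invariant subspace of dimension at most $d$. Let $\mathcal K$ be the spectral subspace of $S|_{\mathcal K_1}$ for the eigenvalues of modulus at most $\delta'=1-\frac{1-\delta}{8dn}$. Then*
$$\operatorname{dist}(f,\mathcal K)^2\le3\operatorname{dist}(f,\mathcal K_1)^2\qquad\text{for all }f\in\mathcal K_G .$$

*(b) For every invariant subspace $\mathcal K$ and every $F\in\mathcal{RH}_\infty$ with $q$ columns, there is $R$ with rows in $\mathcal K$ such that*
$$\|F-R\|_H\le\sqrt2\,\|\Gamma_F\Pi_{\mathcal K}\|,\qquad \|[F]_+-R\|_2\le\sqrt2\,\|[F]_+\Pi_{\mathcal K}\|_2 .$$

*Proof:* (a) Let $b(z)=\prod_i\frac{z-\lambda_i}{1-\bar\lambda_iz}$, where the $\lambda_i$ are the eigenvalues of $S|_{\mathcal K_G}$. By the Cayley–Hamilton theorem, $b(S)f=0$. Let $\bar S$ be the contraction that $S$ induces on $\mathcal X/\mathcal K$. Von Neumann's inequality gives $\|b(\bar S)\|\le1$.

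The subspace $\mathcal K_1/\mathcal K$ is invariant under $\bar S$. Each eigenvalue $a$ of $\bar S$ there has $\delta'<|a|<1$, so
$$1-|b(a)|^2\le\sum_i\frac{(1-|a|^2)(1-|\lambda_i|^2)}{|1-\bar\lambda_ia|^2}\le\frac{4n(1-\delta')}{1-\delta}=\frac1{2d}.$$
The restriction of $b(\bar S)$ to this subspace is thus a contraction with $|\det|^2\ge\frac12$. Its least singular value is therefore at least $1/\sqrt2$.

Write the class of $f$ as $y+v$, with $y\in\mathcal K_1/\mathcal K$ and $v$ orthogonal to that subspace. Then $\|v\|=\operatorname{dist}(f,\mathcal K_1)$. From $b(\bar S)y=-b(\bar S)v$ we get $\|y\|^2\le2\|v\|^2$, which proves (a).

(b) By the Beurling–Lax theorem, $\mathcal K^\perp=\mathcal X\Theta$ for a square real rational inner $\Theta$. Hence $f\Pi_{\mathcal K}=[f\Theta^\sim]_+\Theta$. Put $E=[F\Theta^\sim]_+$. Since $[z^iE]_+=[[z^iF]_+\Theta^\sim]_+$ for $i\ge0$, we have
$$\|E\|_H=\|\Gamma_F\Pi_{\mathcal K}\|,\qquad \|E\|_2=\|[F]_+\Pi_{\mathcal K}\|_2 .$$
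Take $\tilde E$ from Fact 2 and set $R=[F-\tilde E\Theta]_+$. Since $[F\Theta^\sim-\tilde E]_+=0$, the rows of $R$ are orthogonal to $\mathcal X\Theta$, so they lie in $\mathcal K$. Both bounds follow from $[F]_+-R=[\tilde E\Theta]_+$. □

Once $\mathcal K$ is fixed, $R=\hat Y(zI-\hat A)^{-1}\hat B$ is linear in $\hat Y$. Bounds on its Hankel and $\mathcal H_2$ distances to given systems are then linear matrix inequalities, through the usual Lyapunov inequalities.

**Lemma 2.** *Put $\delta_1=1-\frac{1-\delta}{16kn}$. One can efficiently either establish that Problem 1 has no solution, or compute a strictly proper $R$ of order at most $2k$, with poles in $|z|\le\delta_1$, such that*
$$\|Q^{(\infty)}-R\|_H\le13\gamma_\infty,\qquad \|[Q^{(2)}]_+-R\|_2\le13\gamma_2. \tag{2}$$

*Proof:* Take a minimal joint realization $[Q^{(s)}]_+=Y_s(zI-A)^{-1}B$ with $AA^T+BB^T=I$. Then $\mathcal C=[B\ \ AB\ \cdots]$ satisfies $\mathcal C\mathcal C^T=I$. Let $W$ be the observability Gramian of $(A,Y_\infty)$. Consider
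$$\begin{gathered}0\prec X\preceq I,\qquad AXA^T\preceq X,\qquad \operatorname{tr}(I-X)\le k,\\ \operatorname{tr}(Y_2XY_2^T)\le5\gamma_2^2,\qquad W^{1/2}XW^{1/2}\preceq5\gamma_\infty^2I .\end{gathered} \tag{3}$$
We show that every step below succeeds if a solution $Q^\star$ exists.

*Feasibility of (3).* Let $\Pi^\star$ be the projection onto $\mathcal K_{Q^\star}^\perp$, and put $X^\star=\mathcal C\Pi^\star\mathcal C^T$. Then $0\preceq X^\star\preceq I$ and $\operatorname{rank}(I-X^\star)\le k$. For each row vector $y$,
$$yAX^\star A^Ty^T=\operatorname{dist}(S(y\mathcal C),\mathcal K_{Q^\star})^2\le\operatorname{dist}(y\mathcal C,\mathcal K_{Q^\star})^2=yX^\star y^T .$$
Since $\Gamma_{Q^\star}\Pi^\star=0$, (1) gives the last two inequalities of (3) with 4 in place of 5. Hence $(1-t)X^\star+tI$ solves (3) for small $t>0$.

*Choice of a subspace.* Let $X$ be any solution of (3). It has at most $2k$ eigenvalues below $\frac12$. Since $X^{-1/2}AX^{1/2}$ is a contraction, we can define
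$$G_X=(X^{-1}-A^TX^{-1}A)^{1/2}(zI-A)^{-1}B .$$
Its Gramians are $I$ and $X^{-1}$, so $\sigma_{2k+1}(G_X)\le\sqrt2$. Let $\hat G$ be its approximant of order at most $2k$ from Fact 1, and put $\mathcal K_1=\mathcal K_{\hat G}$. Then
$$\|X^{-1/2}\mathcal C\Pi_{\mathcal K_1}\|=\|\Gamma_{G_X}\Pi_{\mathcal K_1}\|\le\sqrt2,$$
that is, $\mathcal C\Pi_{\mathcal K_1}\mathcal C^T\preceq2X$. Lemma 1(a), applied to $(zI-A)^{-1}B$, gives $\mathcal K\subset\mathcal K_1$ with eigenvalues in $|z|\le\delta_1$ and $\mathcal C\Pi_{\mathcal K}\mathcal C^T\preceq6X$.

*Choice of $R$.* By (1) and (3),
$$\|\Gamma_{Q^\star}\Pi_{\mathcal K}\|\le(\sqrt{30}+2)\gamma_\infty,\qquad \|[Q^\star]_+\Pi_{\mathcal K}\|_2\le(\sqrt{30}+2)\gamma_2 .$$
Apply Lemma 1(b) to $Q^\star$ and use (1) again. Since $\sqrt2(\sqrt{30}+2)+2<13$, some $R$ with rows in $\mathcal K$ satisfies (2). Condition (2) does not involve $Q^\star$, so such an $R$ is found by semidefinite programming. □

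### 3.2. A Modified Problem

For $a\in\mathbb D$ define
$$\psi_a(z)=\frac{1-|a|^2}{z-a},\qquad w(a)=\frac1{\gamma_\infty}+\frac{\sqrt{k(1-|a|^2)}}{\gamma_2}.$$
Then
$$\|\psi_a\|_\infty\le2\le2\gamma_\infty w(a),\qquad \|\psi_a\|_2=\sqrt{1-|a|^2}\le\gamma_2w(a)/\sqrt k. \tag{4}$$

The next lemma is a version of the atomic decomposition of nuclear Hankel operators [6], [17], which was used for identification in [18]. We prove it because we need one representation that controls both norms.

**Lemma 3.** *Let $F\in\mathcal{RH}_\infty$ have order at most $d$, and let $dA$ be normalized area measure on $\mathbb D$. Then $[F]_+=\int M(a)\psi_a\,dA(a)$ for a matrix function $M$ with*
$$\int\|M\|_*\,dA\le3d\|F\|_H,\qquad \int\|M\|_*\sqrt{1-|a|^2}\,dA\le8\sqrt d\,\|[F]_+\|_2 .$$
*In particular,*
$$\|[F]_+\|_\infty\le6d\|F\|_H. \tag{5}$$

*Proof:* Put $M(a)=3(1-|a|^2)\sum_{t\ge0}\binom{t+3}3F_{t+1}\bar a^t$. The representation follows by comparing coefficients, since $3\binom{t+3}3\int_0^1x^t(1-x)^2dx=1$.

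For $\tau\in\{0,\frac12\}$ consider
$$H_\tau=\big[(i+1)^{-\tau/2}F_{i+j+1}(j+1)^{-\tau/2}\big]_{i,j\ge0}.$$
It has rank at most $d$. Let $H_\tau=\sum_l s_lu_lv_l^T$ be its singular value decomposition. Put $\hat u_l(a)=\sum_i(i+1)^{1+\tau/2}u_{l,i}\bar a^i$, and define $\hat v_l$ likewise. Since $\sum_{i+j=t}(i+1)(j+1)=\binom{t+3}3$,
$$M(a)=3(1-|a|^2)\sum_ls_l\hat u_l(a)\hat v_l(a)^T .$$
With Euler's gamma function, $\int_0^1x^i(1-x)^{1+\tau}dx\le\Gamma(2+\tau)(i+1)^{-2-\tau}$. Hence $\int|\hat u_l|^2(1-|a|^2)^{1+\tau}dA\le\Gamma(2+\tau)$, and the same holds for $\hat v_l$. By Cauchy–Schwarz,
$$\int\|M\|_*(1-|a|^2)^\tau dA\le3\Gamma(2+\tau)\|H_\tau\|_* .$$
Now $\|H_0\|_*\le d\|F\|_H$. Also $\sum_{i+j=t}((i+1)(j+1))^{-1/2}\le\pi$, so $\|H_{1/2}\|_*\le\sqrt{\pi d}\,\|[F]_+\|_2$. Finally, $3\Gamma(5/2)\sqrt\pi=9\pi/4<8$. □

A uniform grid of poles, or a uniform dilation of $z$ as in [19], would cost a power of $1/(1-\delta)$. We instead dilate by an amount that depends on the frequency.

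Let $\mathcal P$ be a list of at most $N$ points in $|z|\le\delta_1$, with repetitions allowed, that contains 0 and is closed under conjugation. Let $\mathcal R$ be the set of proper rational matrices whose entries can be written with denominator $\prod_{\lambda\in\mathcal P}(z-\lambda)$. For $|\zeta|=1$ and $0<\eta\le\frac1{8N}$ put
$$\ell(\zeta)=\min_{\lambda\in\mathcal P}|\zeta-\lambda|,\qquad (\mathcal EF)(\zeta)=F\big((1+\eta\ell(\zeta))\zeta\big),\qquad L=1+\log\frac1{1-\delta_1}.$$
The function $\ell$ is 1-Lipschitz and takes values in $[1-\delta_1,1]$. The map $\mathcal E$ is linear and multiplicative, fixes constants, and commutes with $\sharp$. The function $\mathcal EF$ need not be analytic.

**Lemma 4.** *For $s=2,\infty$:*

*(a) $\|\mathcal EF\|_s\le(1+CL\sqrt\eta)\|F\|_s$ for all $F\in\mathcal{RH}_\infty$.*

*(b) $\|\mathcal EF-F\|_s\le CN^2\eta\|F\|_s$ for all $F\in\mathcal R$.*

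*(c) There is an explicit set $\Omega$ of at most $CNL\eta^{-4}$ points in $|z|\le1-\eta(1-\delta_1)/2$ with the following property. Each $a\in\mathbb D$ can be assigned, measurably, a point $\hat a\in\Omega$ and a number $c_a>0$ such that $c_aw(\hat a)\le w(a)$ and*
$$|\mathcal E\psi_a-c_a\psi_{\hat a}|\le C\eta\,c_a|\psi_{\hat a}|\quad\text{on the unit circle.}$$

*Proof:* (a) For $s=\infty$ use the maximum principle. For $s=2$ put $h(\zeta)=\eta\ell(\zeta)$, and let
$$P_h(\zeta,\xi)=\frac{h(2+h)}{h^2+(1+h)|\zeta-\xi|^2}$$
be the Poisson kernel at $(1+h)\zeta$. By subharmonicity and Fubini's theorem, it suffices to show that for each $\xi$ the mean of $P_{h(\zeta)}(\zeta,\xi)$ over $\zeta$ is at most $1+CL\sqrt\eta$.

Where $|\zeta-\xi|\le\sqrt\eta\,\ell(\xi)$, we have $|h(\zeta)/h(\xi)-1|\le\sqrt\eta$. There the kernel is at most $(1+C\sqrt\eta)P_{h(\xi)}(\zeta,\xi)$, and $P_{h(\xi)}$ has mean 1. Elsewhere the kernel is at most $3\eta(\ell(\xi)+|\zeta-\xi|)/|\zeta-\xi|^2$. That region contributes at most
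$$C\sqrt\eta+C\eta\log\frac4{\sqrt\eta\,\ell(\xi)}\le CL\sqrt\eta .$$

(b) If $|z-\zeta|\le t\ell(\zeta)$ and $\lambda\in\mathcal P$, then
$$\left|\frac{z-\lambda}{\zeta-\lambda}-1\right|\le t,\qquad \left|\frac{1-\bar\lambda z}{1-\bar\lambda\zeta}-1\right|\le t. \tag{6}$$
The scalar functions in $\mathcal R$ have an orthonormal basis formed by 1 and
$$\phi_j=\frac{\sqrt{1-|\lambda_j|^2}}{z-\lambda_j}\prod_{i<j}\frac{1-\bar\lambda_iz}{z-\lambda_i}.$$
By (6), $|\mathcal E\phi_j-\phi_j|\le CN\eta|\phi_j|$ pointwise. Expanding each entry of $F$ in this basis proves the case $s=2$.

For $s=\infty$ let $b=\prod_{\lambda\in\mathcal P}\frac{1-\bar\lambda z}{z-\lambda}$. Since $F/b$ is analytic on the closed unit disk, $\|F(z)\|\le\max(1,|b(z)|)\|F\|_\infty$. By (6), this is at most $C\|F\|_\infty$ on the disk $|z-\zeta|\le\ell(\zeta)/(4N)$. Cauchy's estimate gives the claim.

(c) Let $t_j=(1+\eta/2)^{-j}$, for those $j\ge0$ with $t_j\ge\eta(1-\delta_1)/2$. Let $\Omega$ consist of the points $(1-t_j)e^{\mathrm i\theta}$ such that $\theta\in[0,2\pi)$ is a multiple of $\eta t_j/4$ and $\ell(e^{\mathrm i\theta})\le3t_j/\eta$. There are at most $CL\eta^{-2}$ radii, and each carries at most $CN\eta^{-2}$ points.

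Write $a=|a|\xi$ with $|\xi|=1$. Put $h=\eta\ell(\xi)$, $a'=a/(1+h)$ and $t=1-|a'|$, so that $t\ge\eta\ell(\xi)/2$. Take the smallest $t_j\ge t$, and round $\arg\xi$ down to a multiple of $\eta t_j/4$. This gives $\hat a\in\Omega$ with $|\hat a|\le|a|$ and $|\hat a-a'|\le\eta t$. Set
$$c_a=\frac{1-|a|^2}{(1+h)(1-|\hat a|^2)} .$$
Then $c_a\le1$ and $c_a\sqrt{1-|\hat a|^2}\le\sqrt{1-|a|^2}$, so $c_aw(\hat a)\le w(a)$.

The functions $\mathcal E\psi_a$ and $c_a\psi_{\hat a}$ have the same numerator $1-|a|^2$. Their denominators are
$$(1+h)(\zeta-a')+\eta(\ell(\zeta)-\ell(\xi))\zeta\qquad\text{and}\qquad(1+h)(\zeta-\hat a).$$
We have $t\le|\zeta-a'|$ and $|\ell(\zeta)-\ell(\xi)|\le|\zeta-\xi|\le2|\zeta-a'|$. So each denominator equals $(1+h)(\zeta-a')$ up to a relative error of at most $2\eta$. □

Now let $R$ be given by Lemma 2. Let $\mathcal P$ consist of 0 and the poles of $R$ and of the eight data matrices, with multiplicities, and take $N=n+2k+1$. For $0<\epsilon\le1$ fix
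$$\eta=\frac{c_0\epsilon^2}{\kappa L^2N^3},$$
where $c_0$ is a sufficiently small absolute constant. Let $\Omega$ be as in Lemma 4.

**Problem 2** *(Modified problem).* Find $D\in\mathbb R^{p\times q}$ and $M_a\in\mathbb C^{p\times q}$, $a\in\Omega$, such that
$$Q=R+D+\sum_{a\in\Omega}(M_a\psi_a)^\sharp$$
satisfies
$$\sum_{a\in\Omega}w(a)\|M_a\|_*\le350k,\qquad \|\Phi_s(Q)\|_s<(1+\epsilon/2)\gamma_s\quad(s=2,\infty).$$

Each $\Phi_s(Q)$ is an affine combination of fixed stable systems. By the bounded real lemma [20] and the semidefinite description of the nuclear norm [8], Problem 2 is a semidefinite program of polynomial size.

**Lemma 5.** *If Problem 1 has a solution, so does Problem 2.*

*Proof:* By (1) and (2), $\|Q^\star-R\|_H\le15\gamma_\infty$ and $\|[Q^\star]_+-R\|_2\le15\gamma_2$. Apply Lemma 3 to $Q^\star-R$ with $d=3k$. The resulting $M$ satisfies
$$\int w\|M\|_*\,dA\le(135+120\sqrt3)k<350k .$$
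Define
$$Q'=R+\mathcal E(Q^\star-R),\qquad Q''=R+Q^\star(\infty)+\Big(\int M(a)c_a\psi_{\hat a}\,dA\Big)^\sharp .$$
By Lemma 4(c), $Q''$ has the form required in Problem 2 and satisfies the nuclear norm constraint. By the same lemma and (4), $\|Q'-Q''\|_s\le Ck\eta\gamma_s$.

Fix $s$. Let $U,V$ be the left and right weights of $\Phi_s$, and put $E=Q^\star-Q^{(s)}$. Since $Q'-Q^{(s)}=\mathcal EE+(I-\mathcal E)(R-Q^{(s)})$,
$$\begin{aligned}\Phi_s(Q')-\mathcal E\Phi_s(Q^\star)={}&(I-\mathcal E)\Phi_s(Q^{(s)})+U\big[(I-\mathcal E)(R-[Q^{(s)}]_+)\big]V\\&+\big[U(\mathcal EE)V-(\mathcal EU)(\mathcal EE)(\mathcal EV)\big].\end{aligned}$$
The functions $\Phi_s(Q^{(s)})$, $R-[Q^{(s)}]_+$, $U$ and $V$ all belong to $\mathcal R$. By (2) and (5), $\|R-[Q^{(s)}]_+\|_s\le CN\gamma_s$. By (1) and Lemma 4(a), $\|\mathcal EE\|_s\le C\gamma_s$. Lemma 4(b) therefore bounds the right-hand side by $C\kappa N^3\eta\gamma_s$. Applying Lemma 4(a) to $\Phi_s(Q^\star)$, we obtain
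$$\|\Phi_s(Q'')\|_s\le(1+CL\sqrt\eta+C\kappa N^3\eta)\gamma_s<(1+\epsilon/2)\gamma_s .\qquad\square$$

### 3.3. Handling the Order Constraint

A solution of Problem 2 may use every pole in $\Omega$. We remove most of them by iterated rounding in the manner of Beck and Fiala [4], combined with variance control as in Bansal [2].

**Lemma 6.** *Let $g_1,\dots,g_\nu$ have norm at most $\sigma$ in a real Hilbert space. Let $x\in[0,1]^\nu$ satisfy $\sum x_i\le m$. Fix $r$ linear functionals on $\mathbb R^\nu$ whose span contains the sum of the coordinates. With at most $\nu$ eigenvector computations one can find $y\in[0,1]^\nu$ such that the functionals agree at $x$ and $y$, at most $m+2r$ entries of $y$ are nonzero, and*
$$\Big\|\sum_i(y_i-x_i)g_i\Big\|^2\le2m\sigma^2 .$$

*Proof:* Start from $y=x$, and put
$$\Psi(y)=\Big\|\sum_i(y_i-x_i)g_i\Big\|^2-2\sigma^2\sum_iy_i^2 .$$
Suppose that $f>2r$ entries of $y$ lie in $(0,1)$. The vectors supported on these entries and annihilated by the functionals form a space of dimension greater than $f/2$. On that space the form $\|\sum v_ig_i\|^2$ has trace at most $f\sigma^2$. So it has a unit eigenvector $v$ with eigenvalue at most $2\sigma^2$.

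Along $y+tv$ the function $\Psi$ is concave. Move to an endpoint, within the cube, at which $\Psi$ is no larger. At least one more entry then equals 0 or 1.

When the process stops, at most $2r$ entries are fractional. At most $m$ entries equal 1, because $\sum y_i\le m$. Finally, $\Psi(y)\le\Psi(x)\le0$ and $\sum y_i^2\le m$. □

To control the $\mathcal H_\infty$ error, we preserve the frequency response at a few points, together with a majorant of its variation between them. For scalar functions and the uniform norm alone, the existence of approximants with the resulting rate $1/J$ goes back to Pekarskii [16].

In the next two lemmas, $F=\sum_a(M_a\psi_a)^\sharp$ is any finite sum with $\sum_aw(a)\|M_a\|_*\le\beta$.

**Lemma 7.** *Given integers $m,J\ge1$ and a real linear functional $\varphi$, one can compute a strictly proper $\hat F\in\mathcal{RH}_\infty$ with $\deg\hat F\le2m+16pqJ$, $\varphi(\hat F)=\varphi(F)$ and*
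$$\|\hat F-F\|_\infty\le\frac{2\pi\beta\gamma_\infty}J,\qquad \|\hat F-F\|_2^2\le\frac{2\beta^2\gamma_2^2}{km}.$$
*The second estimate alone can be achieved with order at most $2m+4$.*

*Proof:* Singular value decompositions of the $M_a$ give $F=\sum_ix_ig_i$, with $x_i\ge0$, $\sum x_i\le m$ and
$$g_i=\frac\beta{m\,w(a_i)}(u_iv_i^*\psi_{a_i})^\sharp$$
for unit vectors $u_i,v_i$. By splitting terms, which adds at most $m$ of them, we may assume $x_i\le1$. Each $g_i$ has order at most 2, and $\|g_i\|_2\le\beta\gamma_2/(m\sqrt k)$ by (4).

The function $|\psi_a'(e^{\mathrm i\theta})|$ is a Poisson kernel. Hence
$$\Big\|\frac d{d\theta}g_i(e^{\mathrm i\theta})\Big\|\le\frac{\beta\gamma_\infty}m\rho_i(\theta),\qquad \rho_i=\tfrac12\big(|\psi'_{a_i}|+|\psi'_{\bar a_i}|\big),\qquad \int_0^\pi\rho_i\,d\theta=\pi .$$
Divide $[0,\pi]$ into intervals $I_1,\dots,I_J$ with $\sum_ix_i\int_{I_j}\rho_i\le\pi m/J$, and pick $\theta_j\in I_j$. Apply Lemma 6, preserving
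$$\sum_iy_ig_i(e^{\mathrm i\theta_j}),\qquad \sum_iy_i\int_{I_j}\rho_i\qquad(1\le j\le J),\qquad\text{and}\qquad\sum_iy_i\varphi(g_i).$$
These are $r=(2pq+1)J+1\le4pqJ$ real functionals, and those of the second kind add up to $\pi\sum y_i$. Put $\hat F=\sum y_ig_i$. Lemma 6 gives the bounds on the order and on the $\mathcal H_2$ error.

The difference $\hat F-F$ vanishes at $e^{\mathrm i\theta_j}$. So on $I_j$ its norm is at most
$$\frac{\beta\gamma_\infty}m\sum_i(x_i+y_i)\int_{I_j}\rho_i\le\frac{2\pi\beta\gamma_\infty}J .$$
Negative frequencies follow by conjugation. For the last assertion of the lemma, preserve only $\sum y_i$. □

For large $p$ and $q$, the factor $pq$ can be exchanged for a logarithm.

**Lemma 8.** *Let $F$ have order at most $n_F$ and poles in $|z|\le\delta_F$. Given $m\ge1$, one can compute $\hat F\in\mathcal{RH}_\infty$ with $\deg\hat F\le7m$ and*
$$\|\hat F-F\|_\infty\le\frac{C\beta\gamma_\infty}m\log\frac{2n_F}{1-\delta_F},\qquad \|\hat F-F\|_2\le\frac{C\beta\gamma_2}{\sqrt{km}} .$$

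*Proof:* If $m\ge n_F$, take $\hat F=F$. Assume $m<n_F$. Each $\Gamma_{\psi_a}$ has rank one and norm one. Hence $\|\Gamma_F\|_*\le\beta\gamma_\infty$ and $\sigma_{m+1}(F)\le\beta\gamma_\infty/m$.

Let $F'$ be the approximant of order at most $m$ from Fact 1, and $F''$ the approximant of order at most $2m+4$ from Lemma 7. Apply both parts of Lemma 1 to $F$, with $\mathcal K_1=\mathcal K_{F'}+\mathcal K_{F''}$ and $d=7m$. A semidefinite program then yields $\hat F$ of order at most $7m$ such that $E=F-\hat F$ is strictly proper and
$$\|E\|_H\le\sqrt6\,\beta\gamma_\infty/m,\qquad \|E\|_2\le\sqrt{12}\,\beta\gamma_2/\sqrt{km}.$$
Moreover $\deg E\le8n_F$, and the poles of $E$ have modulus at most $1-(1-\delta_F)/(56n_F^2)$.

In the variable $u=1/z$ we have $dE/du=\sum_{i,j}E_{i+j+1}u^{i+j}$, whose norm is at most $\|E\|_H/(1-|u|^2)$. Integrating from $u=0$,
$$\|E(z)\|\le\tfrac12\|E\|_H\log\frac{|z|+1}{|z|-1}\qquad(|z|>1).$$
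Form the map $\mathcal E$ from 0 and the poles of $E$, with $\eta$ a small constant times $n_F^{-2}$. Lemma 4(b) gives $\|E\|_\infty\le2\|\mathcal EE\|_\infty$. This is at most $C\|E\|_H\log\frac{2n_F}{1-\delta_F}$. □

### 3.4. Low-Order Mixed $\mathcal H_2/\mathcal H_\infty$ Design

We can now prove the main result.

**Theorem 1.** *Assume (A1) and (A2), let $0<\epsilon\le1$, and put $\Lambda=\log\frac{2nkpq\kappa}{\epsilon(1-\delta)}$. There is an algorithm, efficient in the sense of Remark 2, that either correctly reports that Problem 1 has no solution, or returns $\hat Q\in\mathcal{RH}_\infty$ with*
$$\|\Phi_2(\hat Q)\|_2\le(1+\epsilon)\gamma_2,\qquad \|\Phi_\infty(\hat Q)\|_\infty\le(1+\epsilon)\gamma_\infty$$
*and*
$$\deg\hat Q\le Ck\,\min\left\{\frac{pq\kappa_\infty+\kappa_2^2}\epsilon,\ \ \frac{\kappa_\infty\Lambda}\epsilon+\frac{\kappa_2^2}{\epsilon^2}\right\}.$$

*Proof:* Compute $R$ and solve Problem 2. If either step fails, Problem 1 has no solution, by Lemmas 2 and 5. Otherwise we have $Q=R+D+F$, with $F$ as in Section 3.3 and $\beta=350k$.

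Apply Lemma 7 with
$$J=\Big\lceil\frac{4\pi\kappa_\infty\beta}\epsilon\Big\rceil,\qquad m=\Big\lceil\frac{2\kappa_2^2\beta^2}{k\epsilon}\Big\rceil,\qquad \varphi(E)=\langle\Phi_2(Q),V_{12}EV_{21}\rangle ,$$
and put $\hat Q=R+D+\hat F$. Then
$$\|\Phi_\infty(\hat Q)\|_\infty\le(1+\epsilon/2)\gamma_\infty+\kappa_\infty\|\hat F-F\|_\infty\le(1+\epsilon)\gamma_\infty .$$
By the choice of $\varphi$, the change in $\Phi_2$ is orthogonal to $\Phi_2(Q)$. Hence
$$\|\Phi_2(\hat Q)\|_2^2\le(1+\epsilon/2)^2\gamma_2^2+\epsilon\gamma_2^2\le(1+\epsilon)^2\gamma_2^2 .$$
The order is at most $2k+2m+16pqJ$, which gives the first bound.

For the second bound, Lemma 4(c) allows $n_F=2pq|\Omega|$ and $1-\delta_F=\eta(1-\delta_1)/2$. So the logarithm in Lemma 8 is at most $C\Lambda$. Apply that lemma with $m=\lceil Ck(\kappa_\infty\Lambda/\epsilon+\kappa_2^2/\epsilon^2)\rceil$. For $C$ large enough, $\kappa_s\|\hat F-F\|_s\le\epsilon\gamma_s/2$ for both $s$, and the triangle inequality finishes the estimate.

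All steps are efficient, because $|\Omega|$, $m$ and $J$ are polynomially bounded. □

The algorithm is as follows.

1. Solve (3), and compute a Hankel-norm approximant of $G_X$ of order at most $2k$.
2. Discard its modes outside $|z|\le\delta_1$, and solve (2) for $R$.
3. Form $\Omega$ and solve Problem 2.
4. Round the solution by Lemma 7 or Lemma 8.

**Remark 3.** Theorem 1 concerns the order of the Youla parameter. In model reduction, this parameter is the designed system itself. In feedback problems with the observer-based parametrization [20], the orders of a controller and of its parameter differ by at most the plant order $n_P$. So if some controller of order $k$ meets the specifications, we obtain one of order $O((pq\kappa_\infty+\kappa_2^2)(k+n_P)/\epsilon)$ that meets them within $1+\epsilon$. A hard robustness bound $\gamma$ is enforced by taking $\gamma_\infty=\gamma/(1+\epsilon)$. The comparison is then with designs that meet this tighter level.

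For $\mathcal H_\infty$ model reduction, the first step needs only $k$ states and the optimal level can be found by search.

**Theorem 2.** *Let $G\in\mathcal{RH}_\infty$ be $p\times q$, of order $n$, with poles in $|z|\le\delta$. For every $k\ge1$ and $\epsilon>0$, one can efficiently compute $\hat G\in\mathcal{RH}_\infty$ with*
$$\deg\hat G\le k+\frac{Cpq\,k}\epsilon,\qquad \|G-\hat G\|_\infty\le(1+\epsilon)\,e_k(G).$$
*In particular, for scalar systems, order $2k$ suffices to come within an absolute constant factor of $e_k(G)$.*

*Proof:* If $k\ge n$, take $\hat G=G$. Otherwise put $\sigma=\sigma_{k+1}(G)>0$. By Fact 1 and (5), $\sigma\le e_k(G)\le12n\sigma$.

Apply Lemma 1 to $G$, with $\mathcal K_1$ the row space of the Hankel matrix of its order-$k$ approximant from Fact 1. This yields $R$ of order at most $k$, with poles in $|z|\le\delta_1$ and $\|G-R\|_H\le\sqrt6\,\sigma$. So the first inequality of (2) holds for $Q^{(\infty)}=G$ and every $\gamma_\infty\ge\sigma$.

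Take $\Phi_\infty(Q)=G-Q$ and $w=1/\gamma_\infty$, and omit the $\mathcal H_2$ constraint. The $\mathcal H_\infty$ parts of Lemmas 4, 5 and 7 hold with the same proofs. Put $\epsilon'=\min(\epsilon,1)/4$. Solve Problem 2 with accuracy $\epsilon'$ for $\gamma_\infty=\sigma(1+\epsilon')^j$, $j=1,2,\dots$, and stop at the first success.

The problem is feasible whenever $\gamma_\infty>e_k(G)$. So we stop after $O(\log(2n)/\epsilon')$ trials, with $\gamma_\infty\le(1+\epsilon')e_k(G)$. The solution $Q=R+D+F$ then satisfies $\|G-Q\|_\infty\le(1+\epsilon/2)e_k(G)$.

Let $\beta=350k$. If $\epsilon<8\pi\beta$, apply Lemma 7 with $m=J=\lceil8\pi\beta/\epsilon\rceil$. The result has order at most $k+18pqJ$, and the error grows by at most $\epsilon e_k(G)/2$. If $\epsilon\ge8\pi\beta$, take $\hat G=R+D$, since $\|F\|_\infty\le2\beta\gamma_\infty\le\epsilon e_k(G)/2$. □

**Remark 4.** Let $U,V$ be square weights of total order $\nu$ that belong to $\mathcal{RH}_\infty$ together with their inverses, and let $\epsilon\le1$. Apply Theorem 2 to $UGV$ with $k+\nu$ in place of $k$, and then remove the weights. This gives a model of order $O(pq(k+\nu)/\epsilon)$ whose weighted $\mathcal H_\infty$ error is within $1+\epsilon$ of the best at order $k$. No condition number enters this order bound.

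## 4. A Simple Example

Consider the scalar system
$$G=\sum_{j=1}^n\psi_{a_j},\qquad a_j=\frac{1-4^{-j}}{1+4^{-j}} .$$
Its Hankel matrix is $\sum_ju_ju_j^T$, where the $u_j$ are unit vectors with $0\le u_i^Tu_j\le2\cdot2^{-|i-j|}$. Summing the rows of their Gram matrix gives $\|G\|_H\le5$. On the other hand, $G(1)-G(\infty)\ge n$.

Let $G_m$ be a balanced truncation or an optimal Hankel-norm approximant of order $m$, with any feedthrough term. Truncation does not increase the Gramians, and the Hankel-norm approximant is within 5 of $G$ in the Hankel norm. So $\|G_m\|_H\le10$ in both cases. By (5), $|G_m(1)-G_m(\infty)|\le60m$. Therefore
$$\|G-G_m\|_\infty\ge\frac{n-60m}2\ge\frac n4\qquad\text{for all }m\le\frac n{120}.$$

Now let $k=18J$. The $\mathcal H_\infty$ part of Lemma 7, with $w=\gamma_\infty=1$, $\beta=n$ and both integer parameters equal to $J$, gives
$$e_k(G)\le\frac{36\pi n}k .$$
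Both classical methods thus lose a factor of at least $k/(144\pi)$. Since $n$ is arbitrary, allowing them any number $m(k)$ of states does not remove this loss. Theorem 2 loses only a factor $1+\epsilon$, with $O(k/\epsilon)$ states. Although $1-\delta$ is of order $4^{-n}$ here, the programs solved have size polynomial in $n$ and $1/\epsilon$.

## 5. Conclusions

For regular discrete-time 4-block problems with fixed dimensions and conditioning, convex optimization comes within $1+\epsilon$ of any mixed performance achievable by a Youla parameter of order $k$, using order $O(k/\epsilon)$. This gives the reduction step of [19] a global guarantee. The same argument gives an approximation scheme for $\mathcal H_\infty$ model reduction with relaxed order, although the exact problem is NP-hard.

The constants and the degrees of the polynomials are large and have not been optimized, so the method is not yet a practical substitute for balanced truncation. We do not know whether the factors $pq$ and $\Lambda$ can both be removed, whether the condition numbers are needed in Theorem 1, or whether a constant factor in $\mathcal H_\infty$ can be achieved efficiently with exactly $k$ states.
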